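# Plain SGD on a wide fully connected network learns any small-norm two-layer network and cracks the Hadamard problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth, Kotłowski and Amid conjectured that no feature map enables a gradient descent trained network with a fully connected input layer to learn the columns of a $d$-dimensional Hadamard matrix from $o(d)$ examples. We disprove this conjecture. After one fixed linear map, a standard two-layer ReLU network learns every column of the Sylvester–Hadamard matrix from $\mathrm{polylog}\,d$ examples.

This follows from a general theorem. Train a sufficiently wide two-layer ReLU network from a small Gaussian initialization, using one-pass SGD with batch size one and a constant learning rate. On any bounded input distribution that has been smoothed by high-dimensional noise, the last iterate comes within $\varepsilon$ of the best two-layer network of Barron norm $B$. The number of examples and steps is polynomial in $B$, $1/\varepsilon$ and the dimension. The width is exponential, but the algorithm is unmodified: there is no weight decay, parameter noise, re-initialization or layerwise training.

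We also show that the conjecture is essentially true for uniformly random $\pm1$ features. There, for every feature map, rotation invariant training of a ReLU network with $h$ units and depth $D$ leaves square loss $1-O(kD\log(dh)/d)$ after $k$ examples.

## 1 Introduction

A network with a fully connected input layer and Gaussian initial weights is *rotation invariant* when trained with gradient descent. Warmuth et al. (2021) proved that this makes it a poor learner of sparse targets. If the instances are the rows of a Hadamard matrix and the target is a non-constant column, its square loss after $k$ random examples is at least $1-k/(d-1)$. The sparsely connected "spindly" network learns a single feature with loss $O(\log d/k)$ (Amid and Warmuth, 2020).

For kernel methods, such a bound holds under *every* feature map once the loss is averaged over the columns (Warmuth and Vishwanathan, 2005). Warmuth et al. (2021) conjectured the same for networks with a fully connected input layer. This would mean that on this problem, feature learning gains nothing over kernels, however large the network is.

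The columns of the Sylvester–Hadamard matrix are the parities of $\log_2 d$ bits, and each parity is a two-layer ReLU network of small norm. Networks of small norm can be learned from few examples by *global* minimization of the training loss (Barron, 1993; Bach, 2017). So behind the conjecture lies a basic question: given enough width, does ordinary SGD also learn all such networks from polynomially many examples?

We show that it does when the inputs are smoothed (Theorem 1). The labels can be arbitrary, and so can the distribution of the inputs before smoothing. The smoothing noise can then be drawn once and stored in a feature map, which disproves the conjecture (Corollary 7).

The output of a ReLU neuron is quadratic in the length of its parameter vector. A neuron that correlates with the residual therefore grows multiplicatively, like an edge of the spindly network. The difficulty is that neurons also turn, so a direction that is needed late in training may have been abandoned long before. We show that SGD keeps a supply of *sleeping* neurons, which have been inactive on every example so far and have never moved. If some direction correlates with the residual, then with constant probability the next few examples wake a sleeping neuron that behaves like this direction. This neuron keeps growing unless the residual changes. Since the residual can change only rarely, such directions are rare as well, and convexity finishes the proof.

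In the other direction, we extend the rank technique for kernel methods to deep ReLU networks. This gives a nearly linear lower bound for random $\pm1$ features under every feature map (Theorem 8).

**Previous work.** Lower bounds from rotation invariance go back to Ng (2004) and Warmuth and Vishwanathan (2005). They were developed by Li et al. (2021), Warmuth et al. (2021, 2024) and Ghosh et al. (2026). In this line of work, the bounds that allow arbitrary feature maps cover kernel methods, single neurons (Dereziński and Warmuth, 2014) and two-layer linear networks.

Chizat and Bach (2018, 2020) showed that gradient flow on infinitely wide two-layer networks reaches a global optimum *provided that it converges*, and gave no rate. Mei et al. (2018) obtained convergence by adding noise to the parameters. Chizat (2022) and Telgarsky (2023) analyzed regimes in which neurons hardly turn. For ReLU networks on finite data sets, gradient flow can fail at every width (Boursier and Flammarion, 2024). Ardeshir et al. (2023) studied the learning of parities by minimum norm interpolation.

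The closest result is that of Wei et al. (2019). They proved a polynomial bound on the number of iterations for an infinitely wide, differentiable network with weight decay, in which a fraction of the neurons is re-initialized at all times. We use their idea that a tiny mass in a descent direction grows exponentially by homogeneity. What is new is that plain SGD supplies this mass by itself, and that the argument works for finite ReLU networks without regularization.

Abbe and Sandon (2020) emulate arbitrary learning algorithms by SGD, using specially engineered networks. Barzilai (2026) separates learned from fixed features on a class of DNF formulas with a two-stage algorithm. That proof also uses rare neurons that are active on a prescribed subset of the examples, which it obtains by injecting independent noise into each neuron. To our knowledge, Theorem 1 is the first polynomial bound on examples and steps for unmodified SGD on a standard ReLU network that holds against the whole Barron ball.

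**Outline.** Section 2 fixes the notation. Section 3 gives the general upper bound, with its three lemmas proved in the appendices. Section 4 treats the Hadamard problem and Section 5 the lower bound. We end with the limitations of the upper bound and some open problems.

## 2 Notations and setup

We write $|\cdot|$ for the Euclidean norm and $\sigma(t)=\max\{t,0\}$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. For $x\in\mathbb R^N$ let $\bar x=(x,\sqrt3/2)$, where the last coordinate provides the biases. An *example* is a pair $(z,y)$ with $z=\bar x$ for some $|x|\le 1/2$. Any two such instances satisfy
$$|z|\le1,\qquad z\cdot z'\ge 1/2. \tag{1}$$

For $0<\rho\le1/4$, a distribution of examples is **$\rho$-smoothed** if
$$z=(x+\rho\zeta,\ \sqrt3/2),$$
where $x$ has any distribution on the ball of radius $1/4$, and $\zeta$ is uniform on the unit sphere of $\mathbb R^N$ and independent of $x$. The label may depend on $(x,\zeta)$ in any way.

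A loss $\ell(u,y)\ge0$ is *admissible* if it is convex in $u$, its derivative $\ell'$ in $u$ is $1$-Lipschitz with $|\ell'|\le1$, and $\ell(0,y)\le1$. The logistic loss is admissible. We write $L(g)=\mathbb E\,\ell(g(z),y)$.

**Remark (square loss).** Let $y\in[-1,1]$ and let $\mathrm{clip}$ be the projection onto $[-1,1]$. The loss $\ell(u,y)=\frac12\int_y^u(\mathrm{clip}(t)-y)\,dt$ is admissible. It produces the square loss update with a clipped prediction, and
$$(\mathrm{clip}(u)-y)^2\le4\ell(u,y)\le(u-y)^2. \tag{2}$$

The network is $f_\theta(z)=\sum_{i=1}^h a_i\sigma(w_i\cdot z)$, and a pair $(a_i,w_i)$ is a *neuron*. All initial weights are i.i.d. $\mathcal N(0,\alpha^2)$. At step $t=0,\dots,T-1$, **plain SGD** draws a fresh example $(z_t,y_t)$ and updates both parts of every neuron simultaneously:
$$a\leftarrow a+\eta\,\delta_t\,\sigma(w\cdot z_t),\qquad w\leftarrow w+\eta\,\delta_t\,a\,\mathbf 1[w\cdot z_t>0]\,z_t. \tag{3}$$
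Here $\delta_t=-\ell'(f_t(z_t),y_t)$ and $f_t=f_{\theta_t}$.

An algorithm is *rotation invariant* if applying one orthogonal matrix to the training and test instances does not change the distribution of its prediction. Plain SGD has this property.

The *Barron norm* $\|g\|_{\mathcal B}$ is the infimum of $\sum_j|c_j||v_j|$ over all finite representations $g(z)=\sum_jc_j\sigma(v_j\cdot z)$. The number of terms is not restricted.

## 3 Upper bound for plain SGD, any smoothed distribution

**Theorem 1.** *Let $N$ be larger than an absolute constant, and let*
$$\eta=N^{-48},\qquad T=N^{60},\qquad h\ge N^{50N},\qquad e^{-N^2}\le\alpha\le\eta^2/\sqrt h$$
*(for example $h=N^{50N}$ and $\alpha=1/h$). With probability at least $1-1/N$ over the initialization, the following holds. For every admissible loss, every $\rho$-smoothed distribution with $\rho\ge N^{-1/20}$, and every two-layer network $g$,*
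$$\mathbb E\,L(f_T)\ \le\ L(g)+\frac{2(1+\|g\|_{\mathcal B})}{\rho\,N^{1/20}},$$
*where the expectation is over the $T$ training examples.*

The hyperparameters depend only on $N$. Throughout the proof we set
$$\Lambda=N^{12},\qquad \gamma=N^{-1/20}/\rho,\qquad \kappa=2\sqrt N/\rho,\qquad \tau=N^3/\eta .$$
Thus $\eta=\Lambda^{-4}$, $\eta T=\Lambda$, $4N^{-1/20}\le\gamma\le1$ and $\kappa=2\gamma N^{11/20}$.

Call the initialization *good* if $|\theta_0|\le\eta$ and every point of $\mathbb R^{N+2}$ of norm at most $2\alpha$ lies within distance $\eta\alpha$ of some initial neuron.

Let $\mathcal F_t$ be generated by $(x_i,\zeta_i,y_i)_{i<t}$. We write $\mathbb E_z$ for the expectation over a fresh example and $\|\cdot\|$ for the corresponding $L^2$ norm. Define the *residual*, its correlation with a neuron, and the largest such correlation by
$$r_t(z,y)=-\ell'(f_t(z),y),\qquad G_t(w)=\mathbb E_z[r_t\,\sigma(w\cdot z)],\qquad \gamma_t=\max_{|w|=1}|G_t(w)|\le1 .$$

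The first lemma reduces the theorem to bounding $\gamma_t$ on average.

**Lemma 2.** *The initialization is good with probability at least $1-1/N$. For a good initialization and every $g$,*
$$\mathbb E\,L(f_T)\le L(g)+\|g\|_{\mathcal B}\cdot\frac1T\sum_{t<T}\mathbb E\gamma_t+\frac{62}\Lambda .$$

From now on a good initialization is fixed. Call a time $s\le T-\tau$ **loud** if $\|r_t-r_s\|>N^{-2}$ for some $t\in[s,s+\tau]$. Loud times are rare because the loss can decrease only by a bounded amount.

**Lemma 3.** $\ \frac1T\sum_{s\le T-\tau}\Pr[s\text{ is loud}]=O(\kappa N^{-2})$.

The last lemma is the heart of the proof. It is where a sleeping neuron is woken (Appendix C) and then grows (Appendix D).

**Lemma 4.** *Let $s\le T-\tau$. On the event $\gamma_s\ge\gamma$, we have $\Pr[s\text{ is loud}\mid\mathcal F_s]\ge\gamma/32$.*

**Proof of Theorem 1.** By Lemmas 3 and 4,
$$\frac1T\sum_{s<T}\Pr[\gamma_s\ge\gamma]\le\frac{32}\gamma\,O(\kappa N^{-2})+\frac\tau T=O(N^{-29/20})\le\frac1N .$$
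Hence the average of $\mathbb E\gamma_s$ is at most $\gamma+1/N\le2\gamma$. Now apply Lemma 2 and use $62/\Lambda\le2\gamma$. ∎

### 3.1 Upper bound for arbitrary input distributions

A learner can always smooth its own inputs.

**Corollary 5.** *Let $(x,y)$ have any distribution with $x\in\mathbb R^d$ and $|x|\le1/4$. Let $B\ge1$, $0<\varepsilon<1$ and $N\ge\max\{d,C(B/\varepsilon)^{20}\}$. Pad each training and test input with zeros to dimension $N$, and add an independent uniformly random vector of length $1/4$. Then, for every good initialization, plain SGD on $N^{60}$ examples has expected loss at most*
$$\inf_{\|g\|_{\mathcal B}\le B}\mathbb E\,\ell(g(\bar x),y)+\varepsilon .$$

**Proof.** The resulting distribution is $\frac14$-smoothed. Since $\mathbb E|v\cdot\zeta|\le|v|/\sqrt N$ and $\sigma$ is $1$-Lipschitz, we have $\mathbb E|g(z)-g(\bar x)|\le B/\sqrt N$. So the noise adds at most $B/\sqrt N$ to the loss of $g$, and Theorem 1 adds $O(BN^{-1/20})$. ∎

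## 4 A feature map that breaks the Hadamard lower bound

A problem with multiple targets is a matrix $Y\in[-1,1]^{n\times m}$, whose rows index the instances and whose columns are the targets. A feature map $\phi$ assigns a vector to each row, and it must be the same for all targets.

In this section the training rows are drawn uniformly at random, with or without replacement. We train with the loss of (2) and predict $\hat y_i=\mathrm{clip}(f_T(\phi(i)))$. We first show that the noise of Corollary 5 can be fixed in advance.

**Theorem 6.** *Let $x_1,\dots,x_n\in\mathbb R^N$ have norm at most $1/4$, and let $g_1,\dots,g_m$ have Barron norm at most $B$, where $B\ge1$. There is a feature map $\phi$ such that for every target $j$, the network of Theorem 1 trained on $k=N^{60}$ random rows satisfies*
$$\mathbb E\,\frac1n\sum_i(\hat y_i-Y_{ij})^2\le\frac1n\sum_i(g_j(\bar x_i)-Y_{ij})^2+O\Big(\frac B{N^{1/20}}+\frac{k^2}n+k\sqrt{\frac{\ln 2m}n}\Big).$$
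*The expectation is over the training rows and the initialization.*

**Proof.** Draw independent uniform unit vectors $\zeta_1,\dots,\zeta_n$ and put $\phi(i)=(x_i+\zeta_i/4,\sqrt3/2)$. Let $A_j\in[0,4]$ be the left side, viewed as a function of the $\zeta_i$.

Consider first the experiment with i.i.d. rows in which every training and test instance receives fresh noise. By (2) and the proof of Corollary 5, its expected square loss is at most the first term on the right plus $O(BN^{-1/20})$. This includes $4/N$ for bad initializations.

In each experiment, the $k$ training rows and the test row are distinct except with probability $O(k^2/n)$. Conditioned on distinctness, the two experiments have the same distribution. So $\mathbb EA_j$ obeys the same bound with an additional $O(k^2/n)$.

A single $\zeta_i$ matters only if row $i$ is drawn, so changing it changes $A_j$ by at most $4(k+1)/n$. By McDiarmid's inequality,
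$$\Pr\Big[A_j-\mathbb EA_j\ge(k+1)\sqrt{8\ln(2m)/n}\Big]\le\frac1{2m}.$$
A union bound gives one choice of the $\zeta_i$ that works for all $j$. ∎

**Corollary 7.** *Fix $0<\varepsilon<1$ and let $H$ be the Sylvester–Hadamard matrix of sufficiently large order $d=2^q$. There is a linear map $\phi$ of the rows of $H$ such that, for every target column, plain SGD on a fully connected two-layer ReLU network has expected average square loss at most $\varepsilon$ after $k=\mathrm{poly}(\log d,1/\varepsilon)$ random examples.*

**Proof.** Index the rows by $b\in\{0,1\}^q$ and the columns by $S\subseteq\{1,\dots,q\}$, so that $H_{b,S}=(-1)^{\sum_{i\in S}b_i}$. Let $N=\lceil C(q^2/\varepsilon)^{20}\rceil$, and let $x_b=b/(4\sqrt q)$, padded with zeros. With $t=4\sqrt q\,\mathbf 1_S\cdot x$, define
$$g_S(\bar x)=1-2\sigma(t)+4\sum_{j=1}^{q-1}(-1)^{j+1}\sigma(t-j).$$
This equals $(-1)^t$ for $t=0,\dots,q$, so $g_S(\bar x_b)=H_{b,S}$.

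The unit $\sigma(t-j)$ has weight vector $(4\sqrt q\,\mathbf 1_S,-2j/\sqrt3)$, of norm at most $5q$. The constant $1$ has Barron norm at most $2$. Hence $\|g_S\|_{\mathcal B}\le20q^2$.

Apply Theorem 6 with $n=m=d$. The first error term is at most $\varepsilon/2$, and the other two tend to $0$ as $d\to\infty$. The rows of $H$ form a basis, so $\phi$ extends to a linear map. ∎

This disproves the conjecture. The feature map and the feature learning are both needed. On the untransformed rows, the same algorithm has loss at least $1-k/(d-1)$ on each non-constant column (Warmuth et al., 2021). With any feature map, a kernel method has average loss at least $1-k/d$ (Warmuth and Vishwanathan, 2005).

## 5 Lower bound for random $\pm1$ features, any feature map

We now let the instance $x$ be uniform on $\{\pm1\}^d$, with the $d$ targets $y=x_j$.

A *ReLU network of size $h$ and depth $D$* has at most $h$ ReLU units arranged in $D$ layers, where $h,D\ge1$. Each unit, and the output, receives an affine function of the input and of the units in earlier layers. Clipping the output costs one layer and two units.

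**Theorem 8.** *Consider any rotation invariant algorithm whose hypotheses are ReLU networks of size $h$ and depth $D$. For any map $\phi:\{\pm1\}^d\to\mathbb R^m$ and any $k$ training instances, the expected square loss, averaged over all $2^d$ instances and all $d$ targets, is at least*
$$1-\frac{8(k+1)D\ln(dh+1)}d .$$

**Proof.** Let $P$ be the orthogonal projection onto the span of the embedded training instances. Fix a unit vector $e$ orthogonal to this span, or $e=0$ if there is none. Put
$$\tilde\phi(x)=P\phi(x)+|\phi(x)-P\phi(x)|\,e .$$
Some orthogonal matrix fixes the training instances and maps $\phi(x)$ to $\tilde\phi(x)$. By rotation invariance, testing on $\tilde\phi(x)$ gives the same expected loss. All the points $\tilde\phi(x)$ lie in one subspace $E$ of dimension at most $k+1$.

Run the algorithm once for each target and fix its randomness. The $d$ hypotheses together form a ReLU network $F:E\to\mathbb R^d$ of size $dh$ and depth $D$. We count its activation patterns layer by layer, as in Bartlett et al. (1998). Once the pattern of the earlier layers is fixed, the next layer applies at most $dh$ affine threshold tests on $E$. These have at most $\sum_{i\le k+1}\binom{dh}i\le(dh+1)^{k+1}$ joint outcomes. So there are $R\le(dh+1)^{(k+1)D}$ patterns in total.

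On each pattern $F$ agrees with an affine map. Hence the image of $F$ lies in $R$ linear subspaces of dimension at most $k+2$. If $P_1,\dots,P_R$ are the projections onto them, then
$$|x-F(\tilde\phi(x))|^2\ge d-\max_i|P_ix|^2 .$$
For a standard Gaussian vector $\xi$,
$$\mathbb E_xe^{|P_ix|^2/4}=\mathbb E_\xi\mathbb E_xe^{x\cdot P_i\xi/\sqrt2}\le\mathbb E_\xi e^{|P_i\xi|^2/4}\le2^{(k+2)/2}.$$
By Jensen's inequality,
$$\mathbb E_x\max_i|P_ix|^2\le4\ln R+2(k+2)\ln2\le8(k+1)D\ln(dh+1).$$
Dividing by $d$ gives the claim. ∎

The theorem places no restriction on the training time or on how the upper layers are initialized. For quasi-polynomial size and polylogarithmic depth, it shows that $d/\mathrm{polylog}\,d$ examples are needed under every feature map. The spindly network needs $O(\log d)$ examples once the features are shifted to $\{0,1\}$.

Some restriction on the size is necessary. Suppose $\phi$ maps the instances to distinct positive multiples of one vector. A rotation invariant algorithm can then recognize the instances by their lengths, identify the target from $O(\log d)$ random examples, and interpolate it with $2^d$ units.

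## 6 Shortcomings of the upper bound of Theorem 1

1. The exponents are very large and we have not optimized them. The theorem separates polynomial from exponential sample size, but says nothing about practical sizes.
2. The width is exponential in $N$, and quasi-polynomial in $d$ for the Hadamard problem. Polynomial width should not be expected in Corollary 5, because it covers parities with label noise, for which no polynomial time algorithm is known.
3. The proof needs noise in a dimension that is large compared with $B/\varepsilon$. It also needs a small initialization and a loss with bounded derivative.
4. Sleeping neurons are woken by fresh examples. The argument does not apply to full-batch gradient descent or to gradient flow.

## 7 Conclusion

On smoothed inputs, plain SGD on a wide fully connected ReLU network learns the entire Barron ball from polynomially many examples. As a consequence, the Hadamard lower bound for fully connected input layers does not survive feature maps. For uniformly random $\pm1$ features it does survive, up to the depth and the logarithm of the size.

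Several questions remain open. Can SGD attain the sample size $O(B^2/\varepsilon^2)$ of global minimization? Can the Hadamard problem be learned from $O(\log d)$ examples at width $\mathrm{poly}(d)$, and what happens for Hadamard matrices other than Sylvester's? Finally, does an analogue of Theorem 8 hold for SGD on a square random $\pm1$ matrix?

## References

- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- E. Amid and M. K. Warmuth. Winnowing with gradient descent. *COLT*, 2020.
- N. Ardeshir, D. Hsu and C. Sanford. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*, 2023.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.
- P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
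- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 2022.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.
- M. Dereziński and M. K. Warmuth. The limits of squared Euclidean distance regularization. *NeurIPS*, 2014.
- S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- A. Ghosh, B. Yu, M. K. Warmuth and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
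- Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- M. Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. *ICLR*, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. K. Warmuth, W. Kotłowski and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625; conference version in *ALT*, 2021.
- M. K. Warmuth, W. Kotłowski, M. Jones and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.
- M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.
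- C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## Appendix A: Proof of Lemma 2

**Initialization.** We have $\mathbb E|\theta_0|^2=(N+2)h\alpha^2\le(N+2)\eta^4$. So $|\theta_0|>\eta$ has probability at most $(N+2)\eta^2$.

Divide the neurons by $\alpha$, so that they are standard Gaussian vectors. The ball of radius $2$ has an $\eta/2$-net with at most $(9/\eta)^{N+2}$ points. The ball of radius $\eta/2$ around a net point contains a cube of side $\eta/\sqrt{N+2}$. Its Gaussian measure is therefore at least
$$e^{-9/2}\big(\eta/\sqrt{2\pi(N+2)}\big)^{N+2}\ge N^{-49N}.$$
Some such ball contains no neuron with probability at most $(9/\eta)^{N+2}e^{-N^N}$. The two failure probabilities sum to less than $1/N$. Fix a good initialization.

**Norm.** By (3),
$$|\theta_{t+1}|^2=|\theta_t|^2+4\eta\,\delta_tf_t(z_t)+|\theta_{t+1}-\theta_t|^2,\qquad|\theta_{t+1}-\theta_t|\le\eta|\theta_t| . \tag{4}$$
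Convexity gives $\delta_tf_t(z_t)\le\ell(0,y_t)-\ell(f_t(z_t),y_t)\le1$. Hence $|\theta_t|^2\le e^{\eta^2T}(\eta^2+4\Lambda)$. Also $|f_{\theta'}(z)-f_\theta(z)|\le|\theta'-\theta|(|\theta|+|\theta'|)$. So on every run,
$$|\theta_t|^2\le5\Lambda,\qquad|\theta_{t+1}-\theta_t|^2\le5\eta^2\Lambda,\qquad\sup_z|f_{t+1}(z)-f_t(z)|\le10\eta\Lambda . \tag{5}$$

**Balance.** We need a discrete form of the conservation law of Du et al. (2018). For one neuron let $b_t=a_t^2-|w_t|^2$. By (3),
$$b_{t+1}-b_t=\eta^2\delta_t^2\,\mathbf 1[w_t\cdot z_t>0]\,\big((w_t\cdot z_t)^2-a_t^2|z_t|^2\big).$$
The last factor lies between $-a_t^2$ and $-|z_t|^2b_t$. Thus $b_{t+1}\le\max\{b_t,0\}$, and
$$b_{t+1}\ge b_t-\eta^2a_t^2,\qquad|a_t|\le|a_0|+|w_t| . \tag{6}$$

**Smoothness.** We claim that for $w\ne0$ and $t\ge0$,
$$\Pr[|w\cdot z|\le t]\le\kappa t/|w| .$$
Let $w'$ consist of the first $N$ coordinates of $w$. If $|w'|\ge|w|/2$, condition on $x$ and use that one coordinate of $\zeta$ has density at most $\sqrt N/2$. Otherwise $|w\cdot z|\ge\frac34|w|-\frac14|w|=|w|/2$ always, and the claim follows from $\kappa\ge2$.

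Put $\nabla G_s(w)=\mathbb E_z[r_s\mathbf 1[w\cdot z>0]z]$. Then $G_s$ is $1$-Lipschitz, $|\nabla G_s|\le1$ and $G_s(w)=w\cdot\nabla G_s(w)$. For real $p,p'$ we have
$$|\sigma(p+p')-\sigma(p)-\mathbf 1[p>0]p'|\le|p'|\,\mathbf 1[|p|\le|p'|].$$
Together with the claim, this gives
$$|G_s(w+\Delta)-G_s(w)-\nabla G_s(w)\cdot\Delta|\le|\Delta|\min\{1,\kappa|\Delta|/|w|\}. \tag{7}$$

Write $L_s=L(f_s)$ and $\nabla L_s=-\big(G_s(w_i),\,a_i\nabla G_s(w_i)\big)_{i\le h}$, evaluated at $\theta_s$. Then $\mathbb E[\theta_{s+1}-\theta_s\mid\mathcal F_s]=-\eta\nabla L_s$.

Let $\theta_s+\Delta$ be any parameter vector, with function $f'$ and residual $r'$. The quantity $\mathbb E_z[r_s(f'-f_s)]+\nabla L_s\cdot\Delta$ is a sum over the neurons. By (6) and (7), each term is at most
$$|\Delta a||\Delta w|+\kappa|\Delta w|^2+|a_0||\Delta w|$$
in absolute value. Since $|\theta_0|\le\eta$, these bounds sum to at most $2\kappa|\Delta|^2+\eta^2$.

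A convex function with $1$-Lipschitz derivative satisfies
$$\tfrac12(\ell'(v)-\ell'(u))^2\le\ell(v)-\ell(u)-\ell'(u)(v-u)\le\tfrac12(v-u)^2 .$$
Taking expectations, we obtain
$$\tfrac12\|r'-r_s\|^2-2\kappa|\Delta|^2-\eta^2\ \le\ L(f')-L_s-\nabla L_s\cdot\Delta\ \le\ \tfrac12\|f'-f_s\|^2+2\kappa|\Delta|^2+\eta^2 . \tag{8}$$
The left inequality does not involve $|\theta_s|$. This is what lets us do without weight decay.

**Descent.** The right inequality of (8), together with (5) and $\kappa\le\Lambda$, gives
$$\mathbb E[L_{t+1}\mid\mathcal F_t]\le L_t-\eta|\nabla L_t|^2+61\eta^2\Lambda^2 . \tag{9}$$
We have $T\eta^2\Lambda^2=1/\Lambda$, $L_0\le2$ and $L_T\ge0$. Therefore
$$\frac1T\sum_{t<T}\mathbb E|\nabla L_t|^2\le\frac3\Lambda,\qquad\mathbb EL_T\le\mathbb EL_t+\frac{61}\Lambda\quad\text{for all }t\le T. \tag{10}$$

**Comparison with $g$.** By convexity,
$$L_t-L(g)\le\mathbb E_z[r_t(g-f_t)]\le\|g\|_{\mathcal B}\,\gamma_t-\mathbb E_z[r_tf_t].$$
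Summing (4) and using (5) gives $0\le\eta^2+4\eta\sum_{t<T}\mathbb E\,\mathbb E_z[r_tf_t]+5\eta^2\Lambda T$. So the average of $-\mathbb E\,\mathbb E_z[r_tf_t]$ over $t<T$ is at most $1/\Lambda$. Averaging the last display over $t$ and applying (10) proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Fix $s\le T-\tau$. Let $t^*$ be the first $t\ge s$ with $\|r_t-r_s\|>N^{-2}$, capped at $s+\tau$, and let $\Delta=\theta_{t^*}-\theta_s$. By (9) and optional stopping, $\mathbb E[L_{t^*}-L_s]\le61\tau\eta^2\Lambda^2$. The left inequality of (8) now gives
$$\tfrac12N^{-4}\Pr[s\text{ is loud}]\le61\tau\eta^2\Lambda^2+\mathbb E|\nabla L_s|^2+3\kappa\,\mathbb E|\Delta|^2+\eta^2 . \tag{11}$$

Split $\Delta$ into its drift and its martingale part. By (5),
$$\mathbb E|\Delta|^2\le2\eta^2\tau\sum_{t=s}^{s+\tau-1}\mathbb E|\nabla L_t|^2+10\tau\eta^2\Lambda .$$
Sum over $s$ and divide by $T$. By (10) and $\eta\tau=N^3$, the result is at most $6N^6/\Lambda+10N^3\Lambda^{-3}=O(N^{-6})$. So the average of the right side of (11) is $O(\kappa N^{-6})$. Multiplying by $2N^4$ gives the lemma. ∎

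## Appendix C: Proof of Lemma 4, first part (waking a neuron)

Condition on $\mathcal F_s$ with $\gamma_s\ge\gamma$, and write $G=G_s$. There is a unit vector $w^*$ with $|G(w^*)|\ge\gamma$.

We follow a single neuron, driven through (3) by the realized sequence $(z_t,\delta_t)$. Two normalizations simplify the notation.

- The update is unchanged when $a$, $\delta_t$ and $r_t$ all change sign. So we may assume $G(w^*)\ge\gamma$.
- The update commutes with multiplying the neuron by a positive constant. So we measure neurons in units of $\eta\alpha$.

In these units, every point of norm at most $2/\eta$ lies within distance $1$ of an initial neuron. By (5), no neuron ever has norm above
$$\sqrt{5\Lambda}/(\eta\alpha)\le N^{55}e^{N^2}. \tag{12}$$

Put
$$K=\lceil N^{3/4}\rceil,\qquad\lambda=\gamma K/8,\qquad\beta=\gamma\lambda/8,\qquad s'=s+K .$$
Then $\beta\ge N^{13/20}/4$ and $\gamma^2\beta/\kappa\ge N^{1/20}/2$.

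**Claim.** *With conditional probability at least $1/2$, there are a neuron and a vector $v$, both determined by $\mathcal F_{s'}$, such that*
$$\mathbb E_z|v\cdot z|\le\beta,\quad|v|\le\beta\sqrt N,\quad|w_{s'}-v-\lambda w^*|\le2,\quad|a_0-1/\eta|\le1,\quad|a_{s'}-1/\eta|\le K+1. \tag{13}$$

Let $I=\{s,\dots,s'-1\}$, let $J=\{j\in I:\delta_j>0\}$, and let $p=\sum_{j\in J}\delta_jz_j$. The neuron will start near $\lambda w^*-p+v$. The term $-p$ keeps it asleep until time $s$. The term $v$ switches it on for exactly the examples in $J$, and their updates cancel $-p$.

**Step 1: $p$ is positive on all instances.** We have $\mathbb E_z\sigma(r_s)\ge G(w^*)\ge\gamma$. By (5), for $j\in I$,
$$\mathbb E[\sigma(\delta_j)\mid\mathcal F_j]\ge\gamma-10K\eta\Lambda\ge3\gamma/4 .$$
The martingale part of $\sum_{j\in I}\sigma(\delta_j)$ has variance at most $K$. By Chebyshev's inequality, $\sum_{j\in J}\delta_j\ge\gamma K/2$ except with probability $16/(\gamma^2K)=o(1)$. In that case (1) gives
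$$p\cdot z\ge2\lambda\quad\text{for every instance }z. \tag{14}$$

**Step 2: choice of $v$.** Regard $\mathbb R^N$ as the subspace with last coordinate zero. Let $\omega=\beta/\ln N$, and let $V$ be the set of $v\in\mathbb R^N$ with
$$|v\cdot z_i|\le\beta\ \ (i<s),\qquad|v\cdot x_j|\le\beta\ \ (j\in I),\qquad\mathbb E_z|v\cdot z|\le\beta,\qquad|v|\le2\omega\sqrt N .$$
This set is compact and convex, and it contains $0$. Condition also on $(x_j)_{j\in I}$. Then $V$ is fixed, while $(\zeta_j)_{j\in I}$ are still independent and uniform.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. The vector $\omega\xi$ violates one of the at most $T$ linear constraints with probability at most $2Te^{-(\ln N)^2/2}=o(1)$. By Markov's inequality it violates the third constraint with probability at most $1/\ln N$. Also $N/2\le|\xi|^2\le4N$ with probability $1-o(1)$. So the Gaussian width of $V$ satisfies
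$$\mathrm w(V):=\mathbb E\max_{v\in V}v\cdot\xi\ge\omega N/4 .$$

We use the following form of the Dvoretzky–Milman theorem (Vershynin, 2018, Section 11.3). If $V\subset\mathbb R^N$ is compact and convex and $\Gamma$ is a $K\times N$ matrix of independent standard Gaussians, then with probability at least $0.99$ the set $\Gamma V$ contains the centered ball of radius
$$\mathrm w(V)-C\sqrt K\max_{v\in V}|v| .$$
In our case this radius is at least $\omega N/8$.

Realize $\zeta_j$ as $\xi_j/|\xi_j|$, where the $\xi_j$ are the rows of $\Gamma$. With probability at least $0.99$ we have $\sum_j|\xi_j|^2\le100KN$. Then every vector of the form $(\pm5K|\xi_j|/\rho)_{j\in I}$ has norm at most $50K\sqrt{KN}/\rho$. The ratio of this bound to $\omega N/8$ is
$$O\Big(\frac{\sqrt{K/N}\,\ln N}{\rho\gamma^2}\Big)=O(N^{-1/8+1/10}\ln N)=o(1).$$
So *every* sign pattern $\rho\,v\cdot\zeta_j=\pm5K$ is realized by some $v\in V$. In particular it does not matter that $J$ depends on the $\zeta_j$. Since $\beta\le K$, there is a $v\in V$ with
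$$v\cdot z_j\ge4K\ \ (j\in J),\qquad v\cdot z_j\le-4K\ \ (j\in I\setminus J). \tag{15}$$
Take the shortest such $v$. It is determined by $\mathcal F_{s'}$ and satisfies the first two bounds of (13). Steps 1 and 2 both succeed with probability at least $1/2$.

**Step 3: the neuron.** The point $(1/\eta,\ \lambda w^*-p+v)$ has norm at most $2/\eta$. Take the first neuron that starts within distance $1$ of it. A good initialization provides such a neuron for all points at once, so the point is allowed to depend on the run.

For $i<s$, (14) gives $w_0\cdot z_i\le\lambda-2\lambda+\beta+1<0$. So this neuron does not move before time $s$.

We show by induction on $j=s,\dots,s'$ that
$$|a_j-1/\eta|\le1+j-s,\qquad\Big|w_j-v-\lambda w^*+\sum_{i\in J,\ i\ge j}\delta_iz_i\Big|\le1+\frac{j-s}K .$$
This holds for $j=s$. Suppose it holds for some $j\in I$. Then $|w_j-v|\le\lambda+K+2\le3K$. By (15), the neuron is active on $z_j$ exactly when $j\in J$.

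If $j\notin J$, nothing changes. If $j\in J$, then $a$ changes by at most $\eta(3K+\beta\sqrt N)\le1$, and $w$ increases by $\eta a_j\delta_jz_j$. This increment differs from $\delta_jz_j$ by at most $\eta(K+1)\le1/K$. The induction is complete, and the case $j=s'$ gives (13). ∎

## Appendix D: Proof of Lemma 4, second part (the neuron grows)

Condition on $\mathcal F_{s'}$ and assume (13). It remains to show that $s$ is loud with probability at least $\gamma/16$.

For the neuron just constructed, put
$$u_t=w_t-v,\qquad Q_t=\frac{G(w_t)-2\beta}{|u_t|},\qquad R_t=a_t+|u_t| .$$
Since $G(w_t)\le|u_t|+\beta$, we always have $Q_t\le1$. By (13),
$$Q_{s'}\ge\frac{\gamma\lambda-2-3\beta}{\lambda+2}\ge\frac\gamma2 .$$
By (12), $\ln|u_t|$ and $\ln R_t$ never exceed $2N^2$. Both are nonnegative at time $s'$.

Let $t^*$ be the first $t\ge s'$ at which one of the following occurs:

1. $Q_t<\gamma/4$;
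2. $t=s+\tau$;
3. $a_t\le0$;
4. $\|r_t-r_s\|>N^{-2}$.

We show that with probability at least $\gamma/16$, none of the first three holds at $t^*$. Then the fourth holds, and $s$ is loud.

**One step before stopping.** Let $s'\le t<t^*$. We drop the index $t$ and write $\mathbb E_t$ for the expectation given $\mathcal F_t$. From $2\beta+\gamma|u|/4\le G(w)\le\min\{|w|,|u|+\beta\}$ and (13), we get
$$|u|\ge\beta,\qquad\gamma|u|/4\le|w|\le2\sqrt N|u| .$$
By (6) and (13), $a\le2/\eta+|u|$. So the relative step size $\mu=\eta a/|u|$ satisfies
$$0<\mu\le2/|u|+\eta\le\gamma/16 . \tag{16}$$
The step $\Delta=w_{t+1}-w_t=u_{t+1}-u_t$ has $|\Delta|\le\mu|u|$, so $u_{t+1}\ne0$. Its mean is
$$\mathbb E_t\Delta=\mu|u|\,(\nabla G(w)+\chi),\qquad|\chi|\le\|r_t-r_s\|\le N^{-2}.$$

Let $\hat u=u/|u|$ and $\psi=\nabla G(w)-Q\hat u$. Using $G(w)=\nabla G(w)\cdot(u+v)$ and $|\nabla G(w)\cdot v|\le\mathbb E_z|v\cdot z|\le\beta$, we find
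$$\psi\cdot\hat u=\frac{2\beta-\nabla G(w)\cdot v}{|u|}\ge\frac\beta{|u|}. \tag{17}$$
In particular $\nabla G(w)\cdot\hat u\ge Q$.

**The correlation persists.** By (7) and $|w|\ge\gamma|u|/4$,
$$\frac{G(w+\Delta)-2\beta}{|u|}=Q+\frac{\nabla G(w)\cdot\Delta}{|u|}+O\Big(\frac{\kappa\mu^2}\gamma\Big),\qquad\frac{|u|}{|u+\Delta|}=1-\frac{\hat u\cdot\Delta}{|u|}+O(\mu^2).$$
Multiplying these gives $Q_{t+1}-Q_t=\psi\cdot\Delta/|u|+O(\kappa\mu^2/\gamma)$. By (17),
$$\psi\cdot(\nabla G(w)+\chi)=|\psi|^2+\psi\cdot\chi+Q\,\psi\cdot\hat u\ge-N^{-4}+\frac{\gamma\beta}{4|u|}.$$
Using (16), we obtain
$$\mathbb E_t[Q_{t+1}-Q_t]\ge\mu\Big(\frac{\gamma\beta}{4|u|}-N^{-4}-\frac{C\kappa}\gamma\Big(\frac2{|u|}+\eta\Big)\Big)\ge-2\mu N^{-4}.$$
The last inequality holds because $\gamma^2\beta/\kappa\to\infty$ and $\kappa\eta/\gamma=o(N^{-4})$.

Next, $|u+\Delta|\ge|u|+\hat u\cdot\Delta$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence
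$$\mathbb E_t\big[\ln|u_{t+1}|-\ln|u_t|\big]\ge\mu(Q-N^{-2}-\mu)\ge\mu\gamma/8 .$$
So $Q_t+(16N^{-4}/\gamma)\ln|u_t|$, stopped at $t^*$, is a submartingale. It follows that
$$\mathbb E\,Q_{t^*}\ge\gamma/2-32N^{-2}/\gamma\ge3\gamma/8 .$$
Since $Q_{t^*}\le1$, we conclude
$$\Pr[Q_{t^*}\ge\gamma/4]\ge\gamma/8 . \tag{18}$$

**The size grows exponentially.** Before stopping,
$$|a_{t+1}-a_t|+|\Delta|\le\eta(|w|+a)\le2\sqrt N\eta R_t .$$
So $R_t$ stays positive up to and including $t^*$, and the increments of $\ln R_t$ are at most $4\sqrt N\eta$ in absolute value. Moreover,
$$\mathbb E_t[a_{t+1}-a_t]=\eta G_t(w)\ge\eta\big(G(w)-N^{-2}|w|\big)\ge\eta(Q-2N^{-3/2})|u|,$$
$$\mathbb E_t\big[|u_{t+1}|-|u_t|\big]\ge\hat u\cdot\mathbb E_t\Delta\ge\eta(Q-N^{-2})a .$$
Therefore
$$\mathbb E_t[\ln R_{t+1}-\ln R_t]\ge\eta(\gamma/4-2N^{-3/2})-4N\eta^2\ge\eta\gamma/8 .$$

The martingale part of the stopped process $\ln R_t$ has total variance at most $16N\eta^2\tau=16N^4\eta$. By Kolmogorov's maximal inequality, it stays in $[-1/4,1/4]$ except with probability $256N^4\eta\le\gamma/16$. On that event,
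$$\ln R_{t^*}-\ln R_j\ge(t^*-j)\,\eta\gamma/8-1/2\qquad\text{for }s'\le j\le t^*. \tag{19}$$

Inequality (19) rules out condition 2. Indeed, $t^*=s+\tau$ would give $\ln R_{t^*}\ge\gamma N^3/16-1/2>2N^2$.

It also rules out condition 3. Write $t=t^*$ and suppose $a_t\le0$. By (19), $0<a_j\le R_j\le2R_t$ for $s'\le j<t$. Since $a$ changed sign in the last step,
$$|a_t|\le2\sqrt N\eta R_{t-1}\le4\sqrt N\eta R_t .$$
On the other hand, (13) gives $a_{s'}^2-|w_{s'}|^2\ge|v|^2$. We also have $|w_t|^2+|v|^2\ge|u_t|^2/2\ge R_t^2/2$. So by (6),
$$a_t^2\ge|w_t|^2+|v|^2-4\tau\eta^2R_t^2\ge(1/2-4N^3\eta)R_t^2 ,$$
which contradicts the previous display.

By (18), with probability at least $\gamma/8-\gamma/16=\gamma/16$ we have both $Q_{t^*}\ge\gamma/4$ and (19). Then only condition 4 can hold at $t^*$, so $s$ is loud. Multiplying by the probability $1/2$ from Appendix C proves Lemma 4. ∎
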